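# Fixed point sets of nonexpansive mappings on nonconvex cones and star-shaped sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fixed point sets of nonexpansive self-mappings of closed star-shaped sets and closed cones in a real Hilbert space, without assuming convexity. A nonempty closed set is a fixed point set on a star-shaped set exactly when it is invariant under a projected flow on its closed convex hull, and exactly when it is a nonexpansive retract of its closed star hull. For cones, a second flow is added. All these sets are contractible. The same description holds for left reversible semigroups of nonexpansive mappings, which have a common fixed point on such domains whenever they have a bounded orbit. Up to homeomorphism, the nonempty compact fixed point sets on star-shaped sets are exactly the freely contractible compact metric spaces. We apply the results to equilibrium problems whose resolvent preserves the domain, and we give examples.

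*AMS Mathematics Subject Classification (2020):* 47H09; 47H10; 47H20; 54F15

*Key words and phrases:* Nonexpansive mappings; Star-shaped sets; Nonconvex cones; Nonexpansive retracts; Minimum-norm solution; Equilibrium problems

## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $S:K\to K$, where $K\subset H$, is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in K$. Its fixed point set is written $Fix(S)$. We call $K$ *star-shaped* if $\lambda K\subset K$ for all $\lambda\in[0,1]$, and a *cone* if this holds for all $\lambda\ge0$. Neither term includes convexity.

On closed convex domains, the nonempty fixed point sets are exactly the nonempty closed convex sets, and each is a nonexpansive retract of the domain. Bruck [7] extended the retract property to large classes of Banach spaces. Browder [5] and Lim [14] obtained common fixed points for commuting families and for left reversible semigroups. All these results concern convex domains.

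In 2021, Sow [17] studied a modified Krasnoselskii-Mann algorithm on a convex cone. Its implicit form is the following; the notation $T_r$ and $EP(f)$ is recalled in Section 5.

**Theorem 1.1** (Sow [17]). *Let $K$ be a closed convex cone, $S:K\to K$ nonexpansive, and $f$ a bifunction on $K$ satisfying (A1)-(A4). Suppose $F:=EP(f)\cap Fix(S)\ne\emptyset$. Let $\lambda\in(0,1)$ and $\liminf_{t\to0}r_t>0$. Then the net defined by*
$$z_t=t(\lambda z_t)+(1-t)ST_{r_t}z_t\tag{1.1}$$
*converges strongly, as $t\to0$, to the minimum-norm element of $F$.*

Remark 4.4 of [17] observes that a convex star-shaped set can replace the convex cone. Equation (1.1) suggests relaxing the other half of the hypothesis. It says only that $z_t$ is a scalar multiple of $ST_{r_t}z_t$, so it makes sense on nonconvex cones, such as sets of sparse vectors or of matrices of bounded rank.

Existence of fixed points on such domains is classical. Dotson [9] treated compact star-shaped sets, and in Hilbert space compactness is unnecessary.

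**Theorem 1.2** (see [11, 16]). *Every nonexpansive self-mapping of a nonempty closed bounded star-shaped subset of $H$ has a fixed point.*

Akashi and Takahashi [1] proved convergence of Halpern's iteration on star-shaped sets, using the attractive points of Takahashi and Takeuchi [18]. Atsushiba [2] obtained related results under uniform asymptotic regularity assumptions. These works produce one point of the solution set. We know of none that describes the set itself, or even decides whether it is connected.

**Question 1:** Which sets are fixed point sets of nonexpansive self-mappings of closed cones, or of closed star-shaped sets, when convexity is dropped?

Theorem 3.4 answers the question for both classes. If $F$ is nonempty and closed, with closed convex hull $C$, the condition is
$$d\big(P_C(\lambda p),F\big)=o(|1-\lambda|)\qquad\text{for every }p\in F,$$
as $\lambda\uparrow1$ for star-shaped sets, and as $\lambda\to1$ from both sides for cones. The proof also extends Theorem 1.2 to left reversible semigroups (Theorem 3.2). Theorem 4.2 then identifies, up to homeomorphism, all nonempty compact fixed point sets on star-shaped domains.

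## 2. Preliminaries

Let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the metric projection and $N_C(x)=\{\nu:\langle\nu,c-x\rangle\le0\ \ \forall c\in C\}$ for the normal cone at $x\in C$. For $F\subset H$, let $\overline{co}\,F$ be the closed convex hull, and put
$$st\,F=\overline{[0,1]F},\qquad cone\,F=\overline{[0,\infty)F}.$$

**Lemma 2.1** (Brézis [3, Chapter III]). *Let $\sigma\in\{-1,1\}$ and $p\in C$. There is a unique locally Lipschitz curve $\xi:[0,\infty)\to C$ with $\xi(0)=p$ and*
$$\nu(s):=\sigma\xi(s)-\xi'(s)\in N_C(\xi(s))\quad\text{for a.e. }s.\tag{2.1}$$
*Its right derivative at $0$ is $\sigma p-P_{N_C(p)}(\sigma p)$. The mappings $\Phi^\sigma_s:p\mapsto\xi(s)$ form a semigroup, and $\|\Phi^\sigma_sp-\Phi^\sigma_sq\|\le e^{\sigma s}\|p-q\|$.*

We call $\Phi^-$ the *inward flow* and $\Phi^+$ the *outward flow* of $C$. Three facts will be used repeatedly.

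**(F1)** For a.e. $s$ we have $\langle\nu(s),\xi(s)\rangle=\sigma\|\nu(s)\|^2$, and hence $\|\nu(s)\|\le\|\xi(s)\|$. Indeed, $t\mapsto\langle\nu(s),\xi(t)\rangle$ is maximal at $t=s$, so $\langle\nu(s),\xi'(s)\rangle=0$.

**(F2)** A trajectory of $C$ that stays in a closed convex set $D\subset C$ is also a trajectory of $D$, because $N_C\subset N_D$ on $D$.

**(F3)** Since $-P_C0\in N_C(P_C0)$, the point $P_C0$ is at rest under $\Phi^-$. Thus $\|\Phi_s^-p-P_C0\|\le e^{-s}\|p-P_C0\|$.

**Lemma 2.2.** *A nonempty closed set $F\subset C$ is invariant under $\Phi^\sigma$ if and only if $d(P_C(e^{\sigma h}p),F)=o(h)$ as $h\downarrow0$, for every $p\in F$.*

*Proof.* By Zarantonello [20], $P_C(p+hv)=p+h(v-P_{N_C(p)}v)+o(h)$ for $p\in C$ and $v\in H$. Together with Lemma 2.1, this gives $\Phi^\sigma_hp=P_C(e^{\sigma h}p)+o(h)$. So the condition says that $d(\Phi^\sigma_hp,F)=o(h)$ for every $p\in F$, which is clearly necessary.

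It is sufficient by the following theorem of Brézis and Browder [4]. If $\{\Phi_s\}$ is a continuous semigroup of $e^{cs}$-Lipschitz mappings of a complete metric space, then a closed set $F$ is invariant provided $\liminf_{h\downarrow0}d(\Phi_hp,F)/h=0$ for all $p\in F$. □

A semigroup $\mathcal S$ of self-mappings of $K$ is *left reversible* if $S\mathcal S\cap T\mathcal S\neq\emptyset$ for all $S,T\in\mathcal S$. Every commutative semigroup is left reversible, in particular $\{S^n:n\ge1\}$. Following [18], the set of *attractive points* of $\mathcal S$ is
$$A=\{z\in H:\|Sx-z\|\le\|x-z\|\ \ \forall x\in K,\ S\in\mathcal S\}.$$
The next lemma collects standard arguments; compare [14, 18].

**Lemma 2.3.** *Let $\mathcal S$ be a semigroup of nonexpansive self-mappings of a nonempty set $K\subset H$.*

1. *$A$ is closed and convex, and $A\cap K$ is the common fixed point set $Fix(\mathcal S)$.*
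2. *If $\mathcal S$ is left reversible and has a bounded orbit, then $A\cap\overline{co}(\mathcal Sx)\ne\emptyset$ for every $x\in K$.*
3. *If $\mathcal S=\{S^n:n\ge1\}$, $y_n\in K$, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $y\in A$.*

*Proof.* (1) The defining inequality reads $\|Sx\|^2-\|x\|^2\le2\langle Sx-x,z\rangle$, which is affine in $z$. Common fixed points are attractive. If $z\in A\cap K$, taking $x=z$ gives $Sz=z$.

(2) By nonexpansiveness, every orbit is bounded. Put
$$\psi_S(y)=\sup_{U\in\mathcal S}\|SUx-y\|,\qquad\psi(y)=\inf_{S\in\mathcal S}\psi_S(y).$$
If $V\in S\mathcal S\cap T\mathcal S$, then $\psi_V\le\min\{\psi_S,\psi_T\}$. Hence the inequality
$$\psi\left(\tfrac{y+z}2\right)^2\le\tfrac12\psi(y)^2+\tfrac12\psi(z)^2-\tfrac14\|y-z\|^2,$$
which holds for each $\psi_S$, passes to $\psi$. Since $\psi$ is also 1-Lipschitz, it has a unique minimizer $c\in H$. Projection onto $\overline{co}(\mathcal Sx)$ does not increase $\psi$, so $c\in\overline{co}(\mathcal Sx)$.

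Let $T\in\mathcal S$. By the Kirszbraun-Valentine theorem [19], $T$ has a nonexpansive extension $\tilde T:H\to H$. For every $S$ we have $\psi_{TS}(\tilde Tc)\le\psi_S(c)$, so $\tilde Tc=c$. Therefore $\|Ty-c\|\le\|y-c\|$ for all $y\in K$, and $c\in A$.

(3) For $x\in K$ we have $\|Sx-y_n\|\le\|x-y_n\|+o(1)$. Squaring gives $\|Sx\|^2-\|x\|^2\le2\langle Sx-x,y_n\rangle+o(1)$. In the limit, $\|Sx-y\|\le\|x-y\|$. □

## 3. Characterization of Fixed Point Sets

We first estimate the distance from $K$ along the flows of $A$.

**Lemma 3.1.** *Let $\sigma\in\{-1,1\}$, and let $K$ be a nonempty set with $e^{\sigma h}K\subset K$ for all $h\ge0$. Let $\mathcal S$ be a left reversible semigroup of nonexpansive self-mappings of $K$ with a bounded orbit. Then the flow $\Phi^\sigma$ of $A$ satisfies*
$$d(\Phi^\sigma_sa,K)\le e^{\sigma s}d(a,K)\qquad(a\in A,\ s\ge0).\tag{3.1}$$

*Proof.* **Step 1.** We show that
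$$d(a-\nu,K)^2\le d(a,K)^2+\|\nu\|^2\qquad(a\in A,\ \nu\in N_A(a)).\tag{3.2}$$
Let $x\in K$ and $\varepsilon>0$. By Lemma 2.3(2), $\overline{co}(\mathcal Sx)$ contains a point $c\in A$, and $\langle\nu,c-a\rangle\le0$. Hence some $S\in\mathcal S$ satisfies $\langle\nu,Sx-a\rangle\le\varepsilon$. As $a$ is attractive,
$$\|Sx-(a-\nu)\|^2\le\|x-a\|^2+2\varepsilon+\|\nu\|^2.$$
Since $Sx\in K$, and $x$ and $\varepsilon$ are arbitrary, (3.2) follows.

**Step 2.** Put $\xi(s)=\Phi^\sigma_sa$ and $\delta(s)=d(\xi(s),K)$. If (2.1) holds at $s$, then
$$\xi(s+h)=e^{\sigma h}\big(\xi(s)-h\nu(s)\big)+o(h).$$
The hypothesis on $K$ gives $d(e^{\sigma h}y,K)\le e^{\sigma h}d(y,K)$ for all $y\in H$. Applying (3.2) to $h\nu(s)$, we obtain
$$\delta(s+h)^2\le e^{2\sigma h}\delta(s)^2+o(h)\qquad(h\downarrow0).$$
So the locally Lipschitz function $\delta^2$ satisfies $(\delta^2)'\le2\sigma\delta^2$ a.e., which gives (3.1). □

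**Theorem 3.2.** *Let $K\subset H$ be nonempty, closed and star-shaped. Let $\mathcal S$ be a left reversible semigroup of nonexpansive self-mappings of $K$ with a bounded orbit. Then $F:=Fix(\mathcal S)$ contains $P_A0$, and in particular is nonempty. Moreover, $F$ is invariant under the inward flow of $\overline{co}\,F$. If $K$ is a cone, $F$ is also invariant under the outward flow.*

*Proof.* Let $x^*=P_A0$. By (F3) and (3.1), $d(x^*,K)\le e^{-s}d(x^*,K)$ for all $s>0$. Hence $x^*\in A\cap K=F$.

Let $p\in F$. Take $\sigma=-1$, or either sign if $K$ is a cone. By (3.1), the trajectory of $A$ from $p$ stays in $A\cap K=F$. By (F2), it is the trajectory of $\overline{co}\,F\subset A$. □

In particular, every commuting family of nonexpansive self-mappings of a nonempty closed bounded star-shaped set in $H$ has a common fixed point.

For the converse we need a nonexpansive mapping that takes its values in $F$. The metric projection onto $\overline{co}\,F$ need not do so, and we build a retraction from the flows instead. The change of variables in the next proof turns the flows into sweeping processes in the sense of Moreau [15].

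**Lemma 3.3.** *Let $C$ be nonempty, closed and convex. The formula*
$$R(e^{\sigma u}p)=\Phi^\sigma_up\qquad(p\in C,\ u\ge0,\ \sigma=\pm1)\tag{3.3}$$
*is consistent and extends to a nonexpansive retraction $R$ of $cone\,C$ onto $C$, with $R(0)=P_C0$.*

*Proof.* We prove that, for $p,q\in C$, $u\ge v\ge0$ and $\sigma,\tau\in\{-1,1\}$,
$$\|\Phi^\sigma_up-\Phi^\tau_vq\|\le\|e^{\sigma u}p-e^{\tau v}q\|.\tag{3.4}$$
Let $\xi(s)=\Phi^\sigma_sp$, with $\nu$ as in (2.1). Put $w(t)=e^{\sigma t}\xi(u-t)$ for $0\le t\le u$. Then $w(t)\in e^{\sigma t}C$, and $w'(t)=e^{\sigma t}\nu(u-t)$ a.e.

Let $c\in C$ and $\mu>0$, with $\sigma\log\mu\le t$. Evaluating $\xi$ and $\nu$ at $u-t$ and using (F1), we get
$$\langle\nu,e^{\sigma t}\xi-\mu c\rangle=\mu\langle\nu,\xi-c\rangle+\sigma(e^{\sigma t}-\mu)\|\nu\|^2\ge0.$$
Thus, for a.e. $t$,
$$\langle w'(t),w(t)-y\rangle\ge0\quad\text{whenever }y\in\mu C\text{ and }\sigma\log\mu\le t.\tag{3.5}$$

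Define likewise $z(t)=e^{\tau t}\Phi^\tau_{v-t}q$ for $0\le t\le v$, and put $z(t)=z(v)$ for $v\le t\le u$. Since $z(t)\in e^{\tau\min\{t,v\}}C$, (3.5) gives $\langle w',w-z\rangle\ge0$ a.e. on $(0,u)$. The analogue of (3.5) for $z$ gives $\langle z',z-w\rangle\ge0$ a.e. on $(0,v)$, while $z'=0$ on $(v,u)$. Hence $\|w-z\|$ is nondecreasing. Comparing $t=0$ with $t=u$ proves (3.4).

So $R$ is well defined and nonexpansive on $(0,\infty)C$. It takes values in $C$ and fixes $C$ pointwise. It extends by continuity to $cone\,C$, and $R(0)=\lim_{u\to\infty}\Phi^-_up=P_C0$ by (F3). □

We can now answer Question 1.

**Theorem 3.4.** *Let $F\subset H$ be nonempty and closed, and let $C=\overline{co}\,F$. The following statements are equivalent. They are also equivalent when all the bracketed alternatives are used.*

- **(a)** *$F=Fix(S)$ for a nonexpansive self-mapping $S$ of a closed star-shaped set [a closed cone] in $H$.*
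- **(b)** *$F=Fix(\mathcal S)$ for a left reversible semigroup $\mathcal S$ of nonexpansive self-mappings of a closed star-shaped set [a closed cone] in $H$.*
- **(c)** *$F$ is invariant under the inward flow [both flows] of $C$.*
- **(d)** *For every $p\in F$, $d(P_C(\lambda p),F)=o(|1-\lambda|)$ as $\lambda\uparrow1$ [as $\lambda\to1$].*
- **(e)** *$F$ is a nonexpansive retract of $st\,F$ [of $cone\,F$].*

*Proof.* For (a)⇒(b), take the powers of $S$. In (b), a common fixed point is a bounded orbit, so Theorem 3.2 gives (c). Lemma 2.2 gives (c)⇔(d).

Assume (c). By (3.3), $R$ maps $(0,1]F$ [respectively $(0,\infty)F$] into $F$. Since $F$ is closed, $R$ maps the closure of that set into $F$, which proves (e).

Finally, a retraction as in (e) is a nonexpansive self-mapping of a closed star-shaped set [a closed cone], and its fixed point set is $F$. This proves (e)⇒(a). □

**Corollary 3.5.** *Let $F$ satisfy the conditions of Theorem 3.4. Then $F$ has a unique minimum-norm element $x^*$, and $\langle x^*,x^*-p\rangle\le0$ for all $p\in F$. The set $F$ is contractible, and each $p\in F$ is joined to $x^*$ by a path in $F$ of length at most $\|p\|$.*

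*Proof.* The point $x^*=R(0)=P_C0$ belongs to $F$, which gives the first assertions. The homotopy $(\lambda,p)\mapsto R(\lambda p)$, $0\le\lambda\le1$, takes values in $F$. It contracts $F$ to $x^*$ and is $\|p\|$-Lipschitz in $\lambda$. □

## 4. Compact Fixed Point Sets

Following Isbell [13], a nonempty space $X$ is *freely contractible* if there is a continuous mapping $(t,x)\mapsto\rho_tx$ from $[0,1]\times X$ to $X$ such that
$$\rho_0\text{ is constant},\qquad\rho_1=I,\qquad\rho_s\rho_t=\rho_{\min\{s,t\}}.$$
Such a mapping is called a *free contraction*. The compact metric spaces with this property are also known as arc-smooth continua [10].

**Lemma 4.1.** *Let $X$ be a compact metric space, and let $\omega:X\to[0,1]$ be continuous and vanish at exactly one point. Suppose that sets $\Gamma_x\subset X$, $x\in X$, satisfy:*

1. *$\{(x,y):y\in\Gamma_x\}$ is closed;*
2. *$x\in\Gamma_x$, and $\Gamma_y\subset\Gamma_x$ whenever $y\in\Gamma_x$;*
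3. *$\omega$ maps $\Gamma_x$ bijectively onto $[0,\omega(x)]$.*

*Then $X$ has a free contraction $\pi$ with $\omega(\pi_tx)=\min\{t,\omega(x)\}$ and $\pi_{\omega(x)}x=x$.*

*Proof.* Let $\pi_tx$ be the point of $\Gamma_x$ at which $\omega=\min\{t,\omega(x)\}$. This mapping has a closed graph, so it is continuous. The point $\pi_s\pi_tx$ lies in $\Gamma_x$, and $\omega$ takes the value $\min\{s,t,\omega(x)\}$ there. Hence $\pi_s\pi_tx=\pi_{\min\{s,t\}}x$. The other properties are immediate. □

**Theorem 4.2.** *A nonempty compact metric space $X$ is homeomorphic to the fixed point set of a nonexpansive self-mapping of a closed star-shaped set in some Hilbert space if and only if $X$ is freely contractible. In that case the space can be taken separable and the star-shaped set compact.*

*Proof.* **Step 1. Necessity.** Let $F$ be a nonempty compact fixed point set, with $R$ and $x^*$ as in Corollary 3.5. For a large constant $M$, put $\omega(p)=\|p-x^*\|/M$ and
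$$\Gamma_p=\{R(\lambda p):0\le\lambda\le1\}=\{\Phi^-_sp:s\ge0\}\cup\{x^*\}.$$
Condition (1) of Lemma 4.1 follows from the continuity of $R$, and (2) from the semigroup property. By (F3), $\omega$ decreases strictly along a trajectory until $x^*$ is reached, and it tends to $0$. This gives (3). Hence $F$ is freely contractible.

**Step 2. A level function.** Conversely, let $\rho$ be a free contraction of $X$. We may assume that the metric satisfies $d\le1$. Choose a dense sequence $\{y_i\}_{i\ge1}$, put $\Gamma_x=\{\rho_tx:0\le t\le1\}$, and define a size function of Whitney type by
$$\omega(x)=\sum_{i\ge1}2^{-i}\Big(\max_{y\in\Gamma_x}d(y,y_i)-\min_{y\in\Gamma_x}d(y,y_i)\Big).$$
This function is continuous. Since $\Gamma_{\rho_sx}=\{\rho_tx:t\le s\}$, conditions (1) and (2) hold, and $s\mapsto\omega(\rho_sx)$ increases continuously from $0$ to $\omega(x)$.

Suppose that $s<s'$ and that $y=\rho_sx$ differs from $y'=\rho_{s'}x$. Then $y'\notin\Gamma_y$. Indeed, if $y'=\rho_tx$ with $t\le s$, then $y=\rho_sy'=\rho_tx=y'$. Taking $y_i$ close to $y'$ shows that $\omega(y)<\omega(y')$. This proves (3), and shows that $\omega$ vanishes only at the constant value of $\rho_0$. Let $\pi$ be the free contraction given by Lemma 4.1.

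**Step 3. An embedding.** Let $g$ be a topological embedding of $X$ into the unit sphere of $\ell_2$. Put
$$H=\mathbb R\oplus L^2([0,1];\ell_2),\qquad E=\Big\{(a,u)\in H:a\ge1+\int_0^1\|u(t)\|\,dt\Big\}.$$
The set $E$ is closed and convex. For $0\le l\le1$, let $\theta(l)=2/(6-(1+l)^2)$, so that $\theta>0$ and $\theta'=(1+l)\theta^2$. Define $j:X\to E$ by
$$j(x)=\Big(1+\tfrac12\theta(l)l^2,\ \ t\mapsto\theta(l)(l-t)^+g(\pi_tx)\Big),\qquad l=\omega(x).$$

This mapping is continuous. Its first coordinate determines $l$, and $l=0$ determines $x$. If $l>0$, the second coordinate determines $g(\pi_tx)$ for $t<l$, and hence, by continuity, $g(\pi_lx)=g(x)$. So $j$ is a homeomorphism onto the compact set $F=j(X)$.

**Step 4. Invariance.** Fix $x\in X$. Let $l(s)$ solve
$$l'=-\frac1{(1+l)\theta(l)},\qquad l(0)=\omega(x),$$
until it reaches $0$ at a finite time $s_0$, and put $l(s)=0$ afterwards. Consider the Lipschitz curve $\xi(s)=j(\pi_{l(s)}x)=(a(s),u(s))$ in $F$. Since $\pi_t\pi_lx=\pi_tx$ for $t\le l$, we have
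$$u(s)(t)=\theta(l(s))\,(l(s)-t)^+g(\pi_tx).$$

For $s<s_0$, put $\kappa=1/(1+l)$ and $v(t)=\mathbf 1_{\{t<l\}}\,g(\pi_tx)$. Then $\frac d{ds}\theta(l)=-\theta(l)$ and $\theta(l)l'=-\kappa$. Consequently,
$$u'=-u-\kappa v,\qquad a'=-(a-1)-\kappa l=-a+\kappa,$$
that is, $-\xi-\xi'=\kappa(-1,v)$. For $(b,w)\in E$,
$$\langle(-1,v),(b,w)\rangle\le-b+\int_0^1\|w(t)\|\,dt\le-1,$$
with equality at $(b,w)=\xi$. Thus $-\xi-\xi'\in N_E(\xi)$. For $s\ge s_0$, the curve rests at $(1,0)=P_E0$.

So $\xi$ is the inward trajectory of $E$ starting at $j(x)$, and by (F2) it is also that of $\overline{co}\,F$. By Theorem 3.4, $F$ is a nonexpansive retract of the compact star-shaped set $[0,1]F$. □

Isbell [13] proved that a compact two-dimensional polyhedron is freely contractible if and only if it is collapsible; see also [12]. This gives the following consequence.

**Corollary 4.3.** *A compact two-dimensional polyhedron is homeomorphic to a fixed point set as in Theorem 4.2 if and only if it is collapsible. In particular, the dunce hat and Bing's house with two rooms never occur, although they are contractible.*

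## 5. Applications

**Equilibrium problems.** Let $D$ be nonempty, closed and convex, and let $f:D\times D\to\mathbb R$. The usual assumptions are:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(f)=\{x\in D:f(x,y)\ge0\ \forall y\in D\}$. For $r>0$ and $x\in H$, there is a unique $u=T_rx\in D$ with $rf(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in D$. The resolvent $T_r$ is firmly nonexpansive, and $Fix(T_r)=EP(f)$; see [8].

**Theorem 5.1.** *Let $K$ be a closed star-shaped set [a closed cone], and let $f$ satisfy (A1)-(A4) on $\overline{co}\,K$. Suppose that $T_r(K)\subset K$ for some $r>0$, that $S:K\to K$ is nonexpansive, and that $F:=EP(f)\cap Fix(S)\neq\emptyset$. Then $F$ satisfies the corresponding conditions of Theorem 3.4, and every set satisfying them arises in this way. For $r_t\equiv r$ and $\lambda\in(0,1)$, equation (1.1) has a unique solution $z_t\in K$, and $z_t$ converges strongly to the minimum-norm element of $F$ as $t\to0$.*

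*Proof.* Let $G=ST_r:K\to K$. If $Gx=x$ and $p\in F$, then
$$\|x-p\|^2\le\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2.$$
Hence $T_rx=x=Sx$. So $F=Fix(G)$, and Theorem 3.4 applies. For the converse, take $f=0$.

The convergence follows by Browder's classical argument [6]. Equation (1.1) reads $z_t=\mu_tGz_t$, where $\mu_t=(1-t)/(1-t\lambda)\in(0,1)$. It therefore has a unique solution in $K$. Let $A$ be the set of attractive points of $G$. By Theorem 3.2, $x^*=P_A0$ lies in $F$, and so it is the minimum-norm element of $F$.

From $\langle z_t-Gz_t,z_t-x^*\rangle\ge0$ we get $\langle z_t,z_t-x^*\rangle\le0$, that is,
$$\|z_t-x^*\|^2\le\langle x^*,x^*-z_t\rangle.$$
Thus $\{z_t\}$ is bounded and $z_t-Gz_t\to0$. By Lemma 2.3(3), its weak cluster points lie in $A$. The right-hand side therefore has upper limit at most $0$, and $z_t\to x^*$. □

**Computing the retraction.** The mapping $R$ depends only on $F$. It can nevertheless be computed from any nonexpansive mapping that defines $F$, by an iteration that only rescales and evaluates.

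**Theorem 5.2.** *Let $S$ be a nonexpansive self-mapping of a closed star-shaped set [a closed cone] $K$. Let $p\in F:=Fix(S)$ and $0<\lambda\le1$ [$\lambda>0$]. For each $n\ge1$, define*
$$x^n_0=p,\qquad x^n_{k+1}=S(\lambda^{1/n}x^n_k).$$
*Then $x^n_n\to R(\lambda p)\in F$ strongly, where $R$ is the retraction (3.3) for $C=\overline{co}\,F$.*

*Proof.* We may assume $\lambda\ne1$. Write $\lambda=e^{\sigma u}$ with $u>0$, and put $h=u/n$. The estimates below are uniform in $0\le k\le n$. We have
$$\|x^n_{k+1}-x^n_k\|\le e^{kh}\|x^n_1-p\|=O(h).$$
Hence the iterates are bounded, and $\|Sx^n_k-x^n_k\|=O(h)$.

Let $\xi$ be the trajectory from $p$ of the flow $\Phi^\sigma$ of $A$, with $\nu$ as in (2.1). By the proof of Theorem 3.2, $\xi(u)=R(\lambda p)\in F$. Put $y_k=x^n_k-\xi(kh)$ and $I_k=[kh,(k+1)h]$. Since $\xi((k+1)h)$ is attractive,
$$\|y_{k+1}\|\le\|e^{\sigma h}x_k^n-\xi((k+1)h)\|=\Big\|e^{\sigma h}y_k+\int_{I_k}\nu(s)\,ds\Big\|+O(h^2).$$
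Squaring gives
$$\|y_{k+1}\|^2\le e^{2h}\|y_k\|^2+2\int_{I_k}\langle\nu(s),x^n_k-\xi(s)\rangle\,ds+O(h^2).$$
As $y_0=0$, it follows that
$$\|y_n\|^2\le2e^{2u}\int_0^u\langle\nu(s),x^n_{\lfloor s/h\rfloor}-\xi(s)\rangle^+\,ds+O(h).$$

For fixed $s$, the weak cluster points of $x^n_{\lfloor s/h\rfloor}$ lie in $A$, by Lemma 2.3(3). Since $\nu(s)\in N_A(\xi(s))$, the integrand tends to $0$ a.e. It is also bounded, so $y_n\to0$ by dominated convergence. □

## 6. Examples

**Example 6.1** (cones and star-shaped sets give different answers). In $\mathbb R^2$, let $c=(2,0)$, let $B$ be the closed unit disc centred at $c$, and put $F=\{p\in\partial B:p_1\le3/2\}$.

Take $p\in F$ and $0\le\lambda\le1$. The vector $\lambda p-c=\lambda(p-c)+(1-\lambda)(-c)$ lies in the convex cone $\{w:w_1\le-\|w\|/2\}$. It has norm at least $1$, because $\langle\lambda p-c,p-c\rangle\ge1$. Hence $P_B$ retracts $st\,F$ onto the circular arc $F$.

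For $p=(1,0)$ and $1<\lambda<3/2$, however, $\lambda p\in\overline{co}\,F$ and $d(\lambda p,F)=\lambda-1$. By Theorem 3.4(d), $F$ is not a fixed point set on any closed cone.

**Example 6.2** (a curved fixed point set on a cone). In $\mathbb R^3$, let
$$E=\Big\{x:x_3\ge\sqrt{1+x_1^2+2x_2^2}\Big\},\qquad F=\{x\in E:x_1^3=x_2^2x_3\}.$$
The outward flow of $E$ is $p\mapsto e^sp$, and it preserves $F$. The inward flow satisfies $\xi'=-\xi-\kappa(\xi_1,2\xi_2,-\xi_3)$, where $0\le\kappa(s)\le1$ by (F1). Therefore
$$(\xi_1^3-\xi_2^2\xi_3)'=-3(1+\kappa)(\xi_1^3-\xi_2^2\xi_3),$$
so this flow also preserves $F$. By (F2) and Theorem 3.4, $F$ is a nonexpansive retract of a closed cone.

Yet $F$ is not star-shaped about any point. Indeed, the map $x\mapsto(x_1/x_3,x_2/x_3)$ sends segments in $E$ to segments, and it sends $F$ onto a nondegenerate piece of the curve $y_1^3=y_2^2$.

**Example 6.3** (the hull in (e) cannot be replaced by the domain). Let $K=\{x\in\mathbb R^3:x_3=|x_1|+|x_2|\}$ and $Sx=(x_1,-x_2,x_3)$. Then $Fix(S)$ consists of two rays.

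The points $(\pm1,0,1)$ are joined in $K$, through $(0,\frac12,\frac12)$, by a path of length $\sqrt6$. Every path joining them in $Fix(S)$ has length at least $\sqrt8$. So $Fix(S)$ is not a nonexpansive retract of $K$.

**Example 6.4** (left reversibility cannot be omitted from (b)). Let $a=(0,1,1)$, $p^\pm=(\pm1,2,0)$ and $F_1=[a,p^+]\cup[a,p^-]$. On the triangle $\overline{co}\,F_1$ we have $\langle a,\cdot\rangle=\|a\|^2$, and the norm is maximal at $p^\pm$. The trajectories from $y\in F_1$ are therefore $a+e^{\sigma s}(y-a)$, stopped at $p^\pm$ when $\sigma=1$. By Theorem 3.4, there is a nonexpansive retraction $R$ of $K_1=cone\,F_1$ onto $F_1$.

Put $Jx=(x_1,x_2,-x_3)$. On the closed cone $K=K_1\cup JK_1$, define the nonexpansive mappings
$$S_1x=R(x_1,x_2,|x_3|),\qquad S_2=JS_1.$$
Their common fixed point set is $F_1\cap JF_1=\{p^+,p^-\}$. It is disconnected and has two minimum-norm elements. On a convex domain, by contrast, the common fixed point set of any family of nonexpansive mappings is convex.

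## 7. Conclusion

On closed star-shaped sets and closed cones in a Hilbert space, nonempty fixed point sets of nonexpansive mappings are characterized by invariance under one or two projected flows. This invariance takes the place of convexity: it yields a unique minimum-norm element, contractibility, and a nonexpansive retraction from the star hull or the conical hull. For star-shaped domains, the compact fixed point sets are topologically the freely contractible compact metric spaces. We have not determined which of these topological types occur on cones, and our proofs do not cover Banach spaces.
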